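\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,bbm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Unif}{\mathrm{Unif}}

\begin{document}

\title{Nearly Minimax Lower Bounds for the MMSE under a Barron Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Diaz, Kairouz and Sankar bounded from below the minimum mean-square error (MMSE) in estimating $Y\in[-1,1]$ from a bounded $X\in\R^d$, using $n$ samples and a bound $C$ on the Barron constant of the conditional expectation. Their bound can fall short of the MMSE by order $C^2/\sqrt n+(C^2/n)^{1/3}$. We determine, up to logarithmic factors, the smallest gap attainable under the same hypotheses, in every dimension and for all $C\geq1$. With $u=\min\{1,Cn^{-1/2-1/d}\}$, it is
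\[
n^{-1/2}+u^{\frac{d}{d+2}}n^{-\frac{1}{d+2}}+u^{\frac{d+\min\{d,3\}}{d+2}}.
\]
In particular, the parametric gap $n^{-1/2}$ persists until $C$ reaches $n^{\min\{3/4,1/d\}}$, and no further. The distribution of $X$ is unknown and arbitrary. We also give a bound with explicit constants, based on a two-layer network fitted to differences of paired samples, which is nearly optimal throughout the parametric range when $d\geq2$.
\end{abstract}

\section{Introduction}

A released record $X$ may reveal a private attribute $Y$ that was never meant to be disclosed. In estimation-theoretic privacy this risk is measured by the minimum mean-square error (MMSE) in estimating $Y$ from $X$ \cite{Asoodeh}. A lower bound for the MMSE limits every adversary, so it is valuable to be able to certify one from samples.

Diaz, Kairouz and Sankar \cite{DKS} obtained such a certificate by subtracting a slack from the training loss of a two-layer neural network. Apart from boundedness, their main theorem assumes only that the conditional expectation of $Y$ given $X$ has Barron constant at most $C$. The quality of a certificate is its \emph{gap}, the amount by which it falls short of the MMSE. A narrow network needs a large slack, while a wide one overfits. As a result, the gap in \cite{DKS} deteriorates quickly with $C$, which is typically large when little noise has been added to the data.

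In this work we keep the hypotheses of that theorem and find the best possible gap, up to logarithmic factors. We first remove the conflict between approximation and overfitting by fitting a norm-constrained network to differences of nearby samples (Theorem~\ref{Thm:Paired}). We then improve the rate through a correction computed from unusually close samples (Theorem~\ref{Thm:Main}). Finally, we show that no procedure can do substantially better (Theorem~\ref{Thm:Converse}).

Section~\ref{Sec:Setting} fixes the setting and recalls the bound of \cite{DKS}. Section~\ref{Sec:Bounds} contains the new bounds, Section~\ref{Sec:Converse} establishes their optimality, and Section~\ref{Sec:Summary} closes with some remarks. The longer proofs are in the appendices.

\textbf{Related Work.} The closest successor of \cite{DKS} is due to Welfert \textit{et al.} \cite{Welfert}. They treat general hypothesis classes and validation losses, and their slack involves only the squared $L^2$ approximation error. Siegel and Xu \cite{SX} found the sharp approximation rate of cosine networks on Barron's class. Section~\ref{Sec:Comparison} shows that inserting these improvements in the bound of \cite{DKS} still leaves a polynomial loss.

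In statistics the MMSE is known as the residual variance. Estimating it from differences of neighboring samples is classical \cite{Rice,DGLW}, and the use of very close pairs appears in \cite{Robins,Shen}. Aronow and Lopatto \cite{AL} and Dobriban \textit{et al.} \cite{DMRW} recently studied the estimation of a constant variance under rough designs. These works concern H\"older classes. Treating a Barron function merely as a $C$-Lipschitz function gives nearest-neighbor bias of order $C^2n^{-2/d}$ for $d\geq2$, which is of no use once $C\geq n^{1/d}$. Verzelen and Gassiat \cite{VG} showed that an unknown design makes variance estimation harder in linear regression. We are not aware of earlier minimax results for the MMSE on Barron's class. Borrowed techniques are credited where they are used.

\textbf{Notation.} We write $|x|$, $\|x\|_1$ and $\|x\|_\infty$ for the Euclidean, $\ell_1$ and $\ell_\infty$ norms of a vector, and $\|\nu\|$ for the total variation norm of a signed measure. $\Rad(a)$ is the law on $\{\pm1\}$ whose mean is $a$ clipped to $[-1,1]$. The letter $K$ denotes constants that may change from line to line. They are absolute, except in Section~\ref{Sec:Converse} and Appendices~\ref{App:Simple} and \ref{App:Cascade}, where they may depend on the set $B\subset\R^d$.

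\section{Problem Setting and Preliminaries}
\label{Sec:Setting}

In this section we state the hypotheses, recall the result to be improved, and collect some elementary tools.

\subsection{MMSE Estimation under a Barron Constraint}

Let $B\subset\R^d$ be a bounded set containing $0$. We assume that $B$ spans $\R^d$; otherwise one works in its span. Let $|\omega|_B\coloneqq\sup_{x\in B}|\omega\cdot x|$. The Barron constant $C_h$ of $h:B\to\R$ is the infimum of $\int|\omega|_B|\hat H|(\mathrm d\omega)$ over the complex measures $\hat H$ such that \cite{Barron}
\begin{equation}
\label{eq:Barron}
h(x)=h(0)+\int(e^{\mathrm i\omega\cdot x}-1)\hat H(\mathrm d\omega),\qquad x\in B.
\end{equation}
For $C\geq1$, let $\mathcal P(B,C)$ be the set of laws of $(X,Y)\in B\times[-1,1]$ such that $\E[Y|X]=\eta(X)$ for some $\eta$ with $C_\eta\leq C$. We observe $n$ independent copies $(X_i,Y_i)$ and seek a lower bound for
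\[
\mmse(Y|X)=\E[(Y-\eta(X))^2]=\E[Y^2]-\E[\eta(X)^2].
\]

Let $\mmse_{k,n}(Y|X)$ be the least empirical square-loss of a two-layer sigmoidal network with $k$ neurons. Theorem~1 of \cite{DKS} states that, with probability at least $1-\delta$,
\begin{equation}
\label{eq:DKS}
\mmse_{k,n}(Y|X)-2(1+C)^2\sqrt{\frac{2\log(1/\delta)}{n}}-\frac{4C^2}{k}-\frac{8C}{\sqrt k}\leq\mmse(Y|X).
\end{equation}
Our results are expressed through $u\coloneqq\min\{1,Cn^{-1/2-1/d}\}$ and
\begin{equation}
\label{eq:Rate}
R_d(n,C)\coloneqq\max\Big\{u^{\frac d{d+2}}n^{-\frac1{d+2}},\ u^{\frac{d+\min\{d,3\}}{d+2}}\Big\}.
\end{equation}

\subsection{Cosine Neurons and Space-Filling Curves}

Let $\|\cdot\|_B$ be the norm dual to $|\cdot|_B$. The problem is invariant under linear changes of coordinates. By Auerbach's lemma we may therefore assume, in this section, Section~\ref{Sec:Bounds} and Appendix~\ref{App:Upper}, that $\|x\|_\infty\leq\|x\|_B\leq\|x\|_1$. In particular, $B\subset[-1,1]^d$. Let $\Psi$ consist of the zero function and the functions
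\[
\psi(x)=\frac{\cos(\omega\cdot x+b)-\cos b}{|\omega|_B},\qquad\omega\neq0,\ b\in[0,2\pi].
\]
They satisfy $|\psi(x)-\psi(x')|\leq\|x-x'\|_B\leq d\|x-x'\|_\infty$.

\begin{lemma}
\label{Lem:Atoms}
(i) If $C_h<C'$, then $h=h(0)+C'\E[\psi]$ on $B$ for some random $\psi\in\Psi$. (ii) For $\zeta\in(0,1/2]$, the set $\Psi$ contains a $\zeta$-net for the uniform norm on $[-1,1]^d$ whose cardinality $M$ satisfies $\log M\leq Kd\log(d/\zeta)$.
\end{lemma}

\begin{proof}
For (i), write $\hat H=e^{\mathrm ib(\omega)}|\hat H|$, take real parts in \eqref{eq:Barron}, and put any unused mass on the zero function. For (ii), let $s=|\omega|_B$ and $a=\omega/s\in[-1,1]^d$. If $s>2/\zeta$, then $|\psi|\leq\zeta$. Otherwise, note that $\psi(x)=-\int_0^{a\cdot x}\sin(st+b)\,\mathrm dt$ is $d^2$-Lipschitz in each of the $d+2$ scalar parameters $(a,s,b)$, and discretize them.
\end{proof}

The Hilbert curve is a surjection $\gamma:[0,1]\to[-1,1]^d$ that maps adjacent dyadic intervals of length $2^{-dj}$ onto adjacent cubes of side $2^{1-j}$. Hence
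\begin{equation}
\label{eq:Hilbert}
\|\gamma(s)-\gamma(t)\|_\infty\leq8|s-t|^{1/d}.
\end{equation}

\section{MMSE Lower Bounds}
\label{Sec:Bounds}

In this section we give two lower bounds for the MMSE. Each comes with a guarantee on its gap.

\subsection{A Neural Network Fitted to Differences}

Let $n$ be even. Looking only at $X_1,\ldots,X_n$, choose a perfect matching $\mathcal M$ of the indices that minimizes
\[
D^2\coloneqq\frac1n\sum_{\{i,j\}\in\mathcal M}\|X_i-X_j\|_B^2.
\]
Let $\mathcal H_{k,C}$ be the set of networks $h(x)=\sum_{l=1}^kc_l\cos(a_l\cdot x+b_l)$ with $\sum_l|c_l||a_l|_B\leq C$, and define
\[
\mmse^\circ_{k,n}(Y|X)\coloneqq\inf_{h\in\mathcal H_{k,C}}\mathcal L(h),\qquad
\mathcal L(h)\coloneqq\frac1n\sum_{\{i,j\}\in\mathcal M}\big(Y_i-Y_j-h(X_i)+h(X_j)\big)^2.
\]

\begin{theorem}
\label{Thm:Paired}
For every law in $\mathcal P(B,C)$ and every $k\geq1$, with probability at least $1-\delta$,
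\begin{equation}
\label{eq:Paired}
\mmse^\circ_{k,n}(Y|X)-9\sqrt{\frac{\log(1/\delta)}n}-\frac{C^2D^2}k\leq\mmse(Y|X).
\end{equation}
Here $D^2\leq2$, and $D\leq8d\,n^{-1/d}$ if $d\geq2$. Furthermore,
\begin{equation}
\label{eq:PairedGap}
\E\big[\big(\mmse(Y|X)-\mmse^\circ_{k,n}(Y|X)\big)_+\big]\leq\frac K{\sqrt n}\Big(1+C\,\E[D]\sqrt{d\log(dnC)}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $\xi_i=Y_i-\eta(X_i)$. Given the $X_i$, the loss $\mathcal L(\eta)$ is a sum of $n/2$ independent terms in $[0,16/n]$, with mean $\frac1n\sum_i\Var(Y_i|X_i)$. Each conditional variance lies in $[0,1]$. Applying Hoeffding's lemma twice,
\begin{equation}
\label{eq:MGF}
\E\big[e^{t(\mathcal L(\eta)-\mmse(Y|X))}\big]\leq e^{129t^2/(8n)},\qquad t\in\R.
\end{equation}
Thus $\mathcal L(\eta)\leq\mmse(Y|X)+9\sqrt{\log(1/\delta)/n}$ with probability at least $1-\delta$.

We now apply Maurey's sampling argument (see \cite{Barron}) to the fixed sample. Take $C'>C$ and independent copies $\psi_1,\ldots,\psi_k$ of the random neuron that Lemma~\ref{Lem:Atoms}(i) associates with $\eta$. Up to an additive constant, $h=\frac Ck\sum_l\psi_l$ belongs to $\mathcal H_{k,C}$. By the bias-variance decomposition, the mean of $\mathcal L(h)$ is at most $\mathcal L(C\eta/C')+C^2D^2/k$. Letting $C'\downarrow C$ gives \eqref{eq:Paired}.

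The bound $D^2\leq2$ holds because $\|X_i\|_B\leq1$. Matching consecutive points along the Hilbert curve gives $\sum\|X_i-X_j\|_\infty^d\leq8^d$, and the bound for $d\geq2$ follows from Jensen's inequality.

Finally, every $h\in\mathcal H_{k,C}$ has $C_{\eta-h}<3C$. Expanding the square,
\[
\mathcal L(h)\geq\mathcal L(\eta)-\frac{6C}n\sup_{\psi\in\Psi}\Big|\sum_{\{i,j\}\in\mathcal M}(\xi_i-\xi_j)(\psi(X_i)-\psi(X_j))\Big|.
\]
Replacing $\Psi$ by a $1/(Cn)$-net changes the supremum by at most $4/C$. Given the $X_i$, each sum is sub-Gaussian with variance proxy $KnD^2$, so the maximum over the net has mean at most $KD\sqrt{nd\log(dnC)}$. Together with \eqref{eq:MGF}, this proves \eqref{eq:PairedGap}.
\end{proof}

The slack in \eqref{eq:Paired} is smaller than that in \eqref{eq:DKS} term by term, and \eqref{eq:PairedGap} does not deteriorate with $k$. For fixed $d\geq2$ and large $k$, the gap is $n^{-1/2}+Cn^{-1/2-1/d}$ up to a logarithmic factor. By Theorem~\ref{Thm:Converse} below, this is nearly optimal if $C\leq n^{1/d}$, and for all $C\leq n$ if $d=2$.

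\subsection{An Estimator with the Optimal Rate}

Let $\zeta=1/(2dCn^2)$, let $\psi_1,\ldots,\psi_M$ be the net of Lemma~\ref{Lem:Atoms}(ii), and consider the networks
\[
\mathcal F\coloneqq\Big\{c+\sum_{l=1}^M\theta_l\psi_l:\ c\in\R,\ \|\theta\|_1\leq2C\Big\}.
\]
Fix a finite $\zeta$-net $\mathcal X$ of $[-1,1]^d$ for $\|\cdot\|_\infty$. For $\mathbf x\in\mathcal X^n$, let $\mathcal F(\mathbf x)$ be the set of $f\in\mathcal F$ with $|f(x_i)|\leq2$ for all $i$. Let $\E_f$ denote expectation over independent labels $y_i\in\{\pm2\}$ with means $f(x_i)$, and hence with variances $v_i=4-f(x_i)^2$. Define
\begin{equation}
\label{eq:Conditional}
\mathcal E(\mathbf x)\coloneqq\min_{\hat S:\{\pm2\}^n\to[0,4n]}\ \sup_{f\in\mathcal F(\mathbf x)}\E_f\Big|\hat S(\mathbf y)-\sum_{i=1}^nv_i\Big|.
\end{equation}
This is a finite-dimensional convex problem on a compact set. Let $\hat S_{\mathbf x}$ be a minimizer.

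Given the data, round $X_i$ to a nearest point $X_i'\in\mathcal X$, independently draw $Y_i'\in\{\pm2\}$ with mean $Y_i$, and set
\[
\widehat{\mmse}_n\coloneqq\frac1n\sum_{i=1}^nY_i^2-4+\frac1n\hat S_{\mathbf X'}(\mathbf Y').
\]
For $\delta\in(0,1)$, form $\lceil8\log(1/\delta)\rceil$ disjoint batches of size $m\coloneqq\lfloor n/\lceil8\log(1/\delta)\rceil\rfloor$, and let $\widehat{\mmse}_{n,\delta}$ be a median of the values of $\widehat{\mmse}_m$ on these batches. As in \cite{DKS}, computation is not restricted. The following is our main result.

\begin{theorem}
\label{Thm:Main}
There is an absolute constant $K$ such that, if $m\geq3$, then for every law in $\mathcal P(B,C)$, with probability at least $1-\delta$,
\[
\widehat{\mmse}_{n,\delta}-\epsilon_{n,\delta}\leq\mmse(Y|X)\leq\widehat{\mmse}_{n,\delta}+\epsilon_{n,\delta},
\]
where
\[
\epsilon_{n,\delta}=\frac K{\sqrt m}+K\big(d\log(dm)\big)^7R_d(m,C).
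\]
\end{theorem}

The theorem rests on the next proposition, proved in Appendix~\ref{App:Upper}. The point of \eqref{eq:Conditional} is that $\hat S_{\mathbf x}$ competes with every rule that works uniformly in $f$. To bound $\mathcal E$, we may thus use a rule that knows the distribution of $X$, although the estimator itself does not.

\begin{proposition}
\label{Prop:Oracle}
Let $n\geq3$. If the entries of $\mathbf X'$ are i.i.d.\ with any law on $\mathcal X$, then
\[
\E[\mathcal E(\mathbf X')]\leq K\sqrt n+K\big(d\log(dn)\big)^7nR_d(n,C).
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
By Lemma~\ref{Lem:Atoms}, some $f\in\mathcal F$ is within $2C\zeta$ of $\eta$ on $B$. Since $f$ is $2Cd$-Lipschitz for $\|\cdot\|_\infty$, we have $|f(X_i')-\eta(X_i)|\leq2/n^2$. In particular, $f\in\mathcal F(\mathbf X')$ almost surely. Given the $X_i$, the vector $\mathbf Y'$ can be coupled with labels of means $f(X_i')$ so that they differ with probability at most $1/n$. Therefore
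\[
\E\Big|\widehat{\mmse}_n-\frac1n\sum_{i=1}^n\big(Y_i^2-\eta(X_i)^2\big)\Big|\leq\frac{\E[\mathcal E(\mathbf X')]+K}n.
\]
The average on the left has mean $\mmse(Y|X)$ and variance at most $1/n$. Apply this and Proposition~\ref{Prop:Oracle} with $m$ in place of $n$. By Markov's inequality, each batch errs by more than $\epsilon_{n,\delta}$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta$.
\end{proof}

\subsection{Comparison with Training-Loss Bounds}
\label{Sec:Comparison}

Let $Y$ be a fair sign independent of a non-atomic $X$, so that $\mmse(Y|X)=1$. Order the samples along a generic direction. With $k\leq n$ steep sigmoids one can fit the first $k$ labels and predict $0$ at the others, as in \cite[Corollary~1]{DKS}. Hence every bound of the form $\mmse_{k,n}(Y|X)-\epsilon$ has gap at least $\min\{1,k/n\}+\epsilon$.

Minimizing over $k$ gives the first three rows below. Here $d$ and $\delta$ are fixed, logarithms are suppressed, and gaps are capped at $1$.
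\begin{center}
\begin{tabular}{lll}
\hline
Bound & Gap & Gap $n^{-1/2}$ requires\\
\hline
\eqref{eq:DKS} & $\gtrsim C^2/\sqrt n+(C^2/n)^{1/3}$ & (never attained)\\
Slack $n^{-1/2}+C^2/k$ & $\gtrsim C/\sqrt n$ & $C\lesssim1$\\
Slack $n^{-1/2}+C^2k^{-1-2/d}$ & $\gtrsim n^{-1/2}+u^{d/(d+1)}$ & $C\lesssim n^{1/(2d)}$\\
Theorem~\ref{Thm:Main} & $\lesssim n^{-1/2}+R_d(n,C)$ & $C\lesssim n^{\min\{3/4,1/d\}}$\\
\hline
\end{tabular}
\end{center}
The second row grants \eqref{eq:DKS} the form of slack found in \cite{Welfert}. The third also grants it the approximation rate of \cite{SX}. Since $R_d(n,C)\leq\max\{n^{-1/2},u\}$ for $d\geq2$ and $R_1(n,C)\leq\max\{n^{-1/2},u^{2/3}\}$, Theorem~\ref{Thm:Main} improves the exponent of $u$ in every dimension.

\section{Optimality of the Bounds}
\label{Sec:Converse}

In this section we show that the rate in Theorem~\ref{Thm:Main} cannot be improved, even for binary $Y$. Call a law in $\mathcal P(B,C)$ \emph{admissible} if $Y\in\{\pm1\}$ and $|\eta|\leq1$ on all of $B$.

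\begin{theorem}
\label{Thm:Converse}
If $B$ has nonempty interior, there are $c,K,n_0>0$, depending only on $B$, such that the following holds for all $n\geq n_0$ and $C\geq1$. Let $\Theta$ be a possibly randomized function of the sample with $\PP(\Theta\leq\mmse(Y|X))\geq3/4$ under every admissible law. Then, under some admissible law,
\[
\PP\Big(\mmse(Y|X)-\Theta\geq\frac c{\sqrt n}+\frac{R_d(n,C)}{(\log n)^K}\Big)\geq\frac12.
\]
\end{theorem}

We use the method of two priors in the following form.

\begin{definition}
A number $\epsilon>0$ is \emph{hidden} if there are random laws $P_0,P_1$ and a number $\theta_*$ such that:
\begin{itemize}
\item the marginal distributions of $n$ samples from $P_0$ and from $P_1$ differ by at most $1/20$ on every event;
\item with probability at least $19/20$, $P_0$ is admissible and has MMSE at least $\theta_*+\epsilon$;
\item with probability at least $19/20$, $P_1$ is admissible and has MMSE at most $\theta_*$.
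\end{itemize}
\end{definition}

Any positive number smaller than a hidden one is also hidden.

\begin{proposition}
\label{Prop:Hidden}
Let $B$ have nonempty interior and $L=\lceil\log n\rceil$. For suitable $c,K,n_0$ depending only on $B$, all $n\geq n_0$ and all $C\geq1$, the following numbers are hidden:
\[
\text{(a) }\frac c{\sqrt n};\qquad
\text{(b) }\frac{u^{\frac d{d+2}}n^{-\frac1{d+2}}}{L^K};\qquad
\text{(c) }\frac{u^{\frac{2d}{d+2}}}{L^K};\qquad
\text{(d) }\frac{u^{\frac{d+3}{d+2}}}{L^K}\ \text{ if }d\geq3.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{App:Simple} for (a)--(c) and Appendix~\ref{App:Cascade} for (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Converse}]
Let $\epsilon$ be the largest number in Proposition~\ref{Prop:Hidden}. The event $\{\Theta\leq\theta_*\}$ has probability at least $3/4-1/20$ when sampling from $P_1$, hence at least $3/4-2/20$ when sampling from $P_0$. So it has probability at least $3/4-3/20>1/2$ under some admissible realization of $P_0$ whose MMSE is at least $\theta_*+\epsilon$. It remains to adjust the constants.
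\end{proof}

Part (d) is the delicate one. A random high-frequency network is indistinguishable from label noise, except at points that are sampled twice. We cancel its effect at each such point by slightly amplifying another random network, whose wavelength is set by the distances between nearby samples. This amplification depends on the sample, but it can be simulated by a random choice of the distribution of $X$.

\section{Summary and Final Remarks}
\label{Sec:Summary}

Under the hypotheses of \cite[Theorem~1]{DKS}, the best gap of an MMSE lower bound is $n^{-1/2}+R_d(n,C)$ up to logarithmic factors (Theorems~\ref{Thm:Main} and \ref{Thm:Converse}). This rate falls to a small value $\epsilon$ at a sample size of order
\[
\epsilon^{-2}+C^{\frac{2d}{d+4}}\epsilon^{-\frac{2d+4}{d+4}}+C^{\frac{2d}{d+2}}\epsilon^{-\max\{1,\frac{2d}{d+3}\}},
\]
whereas \eqref{eq:DKS} needs order $C^4\epsilon^{-2}+C^2\epsilon^{-3}$ samples. The logarithmic factors remain undetermined, and only the slack in Theorem~\ref{Thm:Paired} has numerical constants. We make no claim of computational efficiency. We have also not treated the variant \cite[Theorem~2]{DKS}, in which the Barron constraint is placed on the log-likelihood ratio.

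\appendices

\section{Proof of Proposition~\ref{Prop:Oracle}}
\label{App:Upper}

The proposition is trivial if $u=1$, so assume that $u<1$. With $\ell\coloneqq d\log(dn)$, we then have $\log M\leq K\ell$. We begin with a variant of the restricted isometry estimate of Rudelson and Vershynin \cite{RV}, proved by their method.

\begin{lemma}
\label{Lem:RIP}
Let $(\alpha_j,\beta_j)$ be at most $n$ independent pairs of random vectors in $[-b,b]^M$, and let $t\in(0,1]$. There is a random variable $Z\geq0$ with $\E[Z]\leq Kb^2\ell^4/t$ such that, for all $\|\theta\|_1\leq1$,
\[
\Big|\sum_j\big((\alpha_j\cdot\theta)(\beta_j\cdot\theta)-\E[(\alpha_j\cdot\theta)(\beta_j\cdot\theta)]\big)\Big|\leq t\sum_j\E\big[(\alpha_j\cdot\theta)^2+(\beta_j\cdot\theta)^2\big]+Z.
\]
\end{lemma}

\begin{proof}
Let $z=(\alpha_j\cdot\theta)_j$, $\hat Q=|z|^2$ and $Q=\E[\hat Q]$. By scaling and polarization, it suffices to take $b=1$ and bound $\E\sup_\theta(|\hat Q-Q|-tQ)$. Since $|\hat Q-Q|-tQ\leq\frac32|\hat Q-Q|-\frac t2(\hat Q+Q)$, symmetrization with independent signs $\varepsilon_j$ bounds this expectation by
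\begin{equation}
\label{eq:Offset}
\E\sup_\theta\Big(3\Big|\sum_j\varepsilon_jz_j^2\Big|-t|z|^2\Big).
\end{equation}
Condition on the $\alpha_j$. Every $z$ is a convex combination of $2M+1$ fixed vectors with entries in $[-1,1]$. By sampling and Hoeffding's inequality, some average of $\lceil4^{i+1}\log(2n)\rceil$ of these vectors is within $2^{-i}$ of $z$ in $\|\cdot\|_\infty$. Soft-threshold its entries at level $2^{-i}$, and call the result $z^{(i)}$. Then $z^{(0)}=0$, $|z^{(i)}_j|\leq|z_j|$ and $\|z-z^{(i)}\|_\infty\leq2^{1-i}$.

The vector $y^{(i)}$ with entries $(z_j^{(i)})^2-(z_j^{(i-1)})^2$ therefore satisfies $|y^{(i)}|\leq12\cdot2^{-i}|z|$, and it takes at most $\exp(K4^i\ell^2)$ values. Let $W_i$ be the maximum of $|\varepsilon\cdot y|/|y|$ over these values, with $0/0=0$. Then $\E[W_i^2]\leq K4^i\ell^2$, so $W=\sum_{i=1}^{\lceil\log_2n\rceil}2^{-i}W_i$ has $\E[W^2]\leq K\ell^4$. Telescoping gives $|\sum_j\varepsilon_jz_j^2|\leq12W|z|+4$. Thus \eqref{eq:Offset} is at most $324\,\E[W^2]/t+12$.
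\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{Prop:Oracle}}]
Choose a preimage under $\gamma$ for each point of $\mathcal X$, and let $q$ be the quantile function of the preimage of $X_1'$. We may assume that $X_i'=g(U_i)$, where $g=\gamma\circ q$ and the $U_i$ are i.i.d.\ uniform on $[0,1]$. For an interval $I$, let $\Delta(I)=q(\sup I)-q(\inf I)$. The function $\Delta$ is additive with total at most $1$. By \eqref{eq:Hilbert}, each $\psi_l\circ g$ oscillates by at most $8d\Delta(I)^{1/d}$ on $I$.

We construct a rule that uses $q$, the $U_i$ and auxiliary randomness. Once these are fixed and the output is clipped to $[0,4n]$, it is a competitor in \eqref{eq:Conditional}. By the \emph{risk} of a rule we mean the supremum over $f\in\mathcal F(\mathbf X')$ of its mean absolute error under $\E_f$. It suffices to bound the expected risk.

\emph{Step 1: Blocks.} Fix a residue modulo $7$, and condition on the order statistics of the $U_i$ whose ranks have that residue. The six points between two consecutive such order statistics form a block. Number the points of block $j$ at random as $U_{j,1},\ldots,U_{j,6}$. They are conditionally i.i.d.\ uniform on an interval $I_j$, independently across blocks.

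Apart from at most $12$ extreme points, each point lies in a block for exactly six residues. By symmetry and the triangle inequality, it therefore suffices to estimate $\sum_jv_{j,1}$ for one residue.

Sort the blocks by decreasing $\Delta(I_j)$, so that $\Delta(I_j)\leq1/j$. We treat separately each group $N\leq j<2N$, where $N\leq n$ is a power of two. The groups with $N\leq N_0\coloneqq C^{2d/(d+2)}$ are estimated by $0$, at a total cost of at most
\[
8N_0=8nu^{2d/(d+2)}\leq8nR_d(n,C).
\]
Fix a group with $N>N_0$, and let all sums run over it. Put $u_N=CN^{-1/2-1/d}<1$ and $h=8dN^{-1/d}$. Each $\psi_l\circ g$ oscillates by at most $h$ on each $I_j$.

\emph{Step 2: A preliminary network.} Cut each $I_j$ into $\kappa$ pieces of equal length, with $\kappa=1$ if $d\leq2$. Let $H_j=8d\Delta(I')^{1/d}$, where $I'$ is the piece containing $U_{j,5}$. Then $H_j\leq h$ and $\E[H_j^d]\leq h^d/\kappa$. Using Jensen's inequality when $d\geq3$, the vector $H=(H_j)_j$ satisfies
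\begin{equation}
\label{eq:H}
\E|H|\leq h\sqrt N\kappa^{-1/d}.
\end{equation}
For a function $r$, write $r_{j,a}=r(g(U_{j,a}))$, and let $\bar r_{j,a}$ be the average of $r\circ g$ over the piece containing $U_{j,a}$. Put $D_jr=r_{j,5}-r_{j,6}$ and $T_jr=r_{j,5}-\bar r_{j,5}$. With $0/0=0$, define the seminorm
\[
\|z\|_*=\max_{l\leq M}\max\Big\{\frac{|\sum_jz_jD_j\psi_l|}{h\sqrt N},\ \frac{|\sum_jz_jT_j\psi_l|}{|H|}\Big\}.
\]
In the manner of the Dantzig selector \cite{CT}, let $\hat f\in\mathcal F(\mathbf X')$ minimize $\|(y_{j,5}-y_{j,6}-D_j\hat f)_j\|_*$.

The seminorm is a maximum of $2M$ absolute inner products with vectors of length at most $1$. By Hoeffding's inequality, the objective at the true $f$ is at most $K\sqrt\ell$, except on a set of labels of probability $1/n$. Outside that set, $r=f-\hat f$ has $\|(D_jr)_j\|_*\leq K\sqrt\ell$. Up to a constant, $r$ is a combination of the $\psi_l$ with coefficients of $\ell_1$ norm at most $4C$. Hence
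\begin{equation}
\label{eq:Pilot}
\sum_j(D_jr)^2\leq KCh\sqrt{N\ell},\qquad\Big|\sum_jD_jr\,T_jr\Big|\leq KC|H|\sqrt\ell.
\end{equation}

\emph{Step 3: The corrected statistic.} Let $w_j=\kappa$ if $U_{j,1}$ and $U_{j,2}$ lie in the same piece, and $w_j=0$ otherwise. For an array $e$, define
\[
A(e)=\sum_j\big[(e_{j,1}-e_{j,3})(e_{j,1}-e_{j,4})-w_j(e_{j,1}-e_{j,3})(e_{j,2}-e_{j,4})\big].
\]
Our estimate is $A(e)$ with $e_{j,a}=y_{j,a}-\hat f_{j,a}\in[-4,4]$. Given the design and the labels numbered $5$ and $6$, its mean is $\sum_jv_{j,1}+A(r)$. Its variance is at most $K\sum_j(1+w_j)^2$, a quantity that is free of $f$ and has expectation at most $KN\kappa$.

It remains to bound the bias $A(r)$. For a \emph{fixed} function $r$, averaging over the block points gives
\[
\E[A(r)]=\sum_j\big(\Var(r_{j,1})-\Var(\bar r_{j,1})\big)=\E\sum_jD_jr\,T_jr.
\]
Let $V(r)=\sum_j\Var(r_{j,1})$. Split $w_j$ as $\sqrt{w_j}\sqrt{w_j}$, so that $A(r)-\sum_jD_jr\,T_jr$ consists of three sums of products of linear forms. Since $\E[w_j|U_{j,1}]=\E[w_j|U_{j,2}]=1$, the second moments of each form add up over $j$ to at most $2V(r)$.

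Apply Lemma~\ref{Lem:RIP} to these three sums with $b=4Ch\sqrt\kappa$ and $t=\kappa^{-1/d}$. Apply it also to $\sum_j(D_jr)^2$, whose mean is $2V(r)$, with $b=4Ch$ and $t=1/4$. Simultaneously for all $r\in\mathcal F-\mathcal F$, we obtain
\[
\Big|A(r)-\sum_jD_jr\,T_jr\Big|\leq12\kappa^{-1/d}V(r)+Z_1,\qquad V(r)\leq\sum_j(D_jr)^2+Z_2,
\]
where $Z_1,Z_2$ depend only on the design and $\E[Z_1+Z_2]\leq KC^2h^2\ell^4\kappa^{1+1/d}$.

On the exceptional set of Step~2 we use $|A(r)|\leq64\sum_j(1+w_j)$, which contributes at most $K$. Combining these bounds with \eqref{eq:H}, \eqref{eq:Pilot} and $Ch=8d\,u_N\sqrt N$, the expected risk for the group is at most
\begin{equation}
\label{eq:Group}
K\sqrt{N\kappa}+K\ell^6N\big(u_N\kappa^{-1/d}+u_N^2\kappa^{1+1/d}\big).
\end{equation}

\emph{Step 4: Choice of $\kappa$.} If $d\leq2$, then $Nu_N\leq N_0$, so \eqref{eq:Group} is at most $K\sqrt N+K\ell^6N_0$. If $d\geq3$, take $\kappa=\lceil\kappa_0\rceil$, where $\kappa_0=\min\{1/u_N,Nu_N^2\}^{d/(d+2)}$. Then
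\[
\max\big\{\sqrt{\kappa_0/N},\ u_N^2\kappa_0^{1+1/d}\big\}\leq u_N\kappa_0^{-1/d}=R_d(N,C).
\]
Either $\kappa\leq2\kappa_0$, or $\kappa=1$ and $u_N^2\leq u_N\leq R_d(N,C)$. In both cases \eqref{eq:Group} is at most $K\sqrt N+K\ell^6NR_d(N,C)$. The two terms defining $NR_d(N,C)$ are proportional to $N^{d/(2d+4)}$ and $N^{(d-3)/(2d)}$, so $NR_d(N,C)\leq nR_d(n,C)$. There are at most $K\ell$ groups and $\sum_N\sqrt N\leq4\sqrt n$, which completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{Prop:Hidden}(a)--(c)}
\label{App:Simple}

In this appendix and the next, we dilate $B$ so that it contains a unit cube, and decrease $C$ if necessary so that $C=un^{1/2+1/d}$. We take $n$ large. All $o(\cdot)$ terms are uniform in $C$, and ``w.h.p.'' means with probability $1-o(1)$. Distances between points are measured in $\|\cdot\|_\infty$.

Let $\varphi$ be the autocorrelation of a smooth even function of unit $L^2$ norm supported in $(-1/4,1/4)^d$. Then $\varphi(x)=0$ for $\|x\|_\infty\geq1/2$, and $\varphi(x)=\int e^{\mathrm i\omega\cdot x}\mathfrak m(\mathrm d\omega)$ for a symmetric probability measure $\mathfrak m$ with finite second moment.

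\begin{lemma}
\label{Lem:Bumps}
If the points $x_i$ are at mutual distance at least $\rho$, then $h(x)=\sum_ic_i\varphi((x-x_i)/\rho)$ satisfies $h(x_i)=c_i$, $|h|\leq\max_i|c_i|$ and $C_h\leq K\rho^{-1}(\sum_ic_i^2)^{1/2}$.
\end{lemma}

\begin{proof}
The summands have disjoint supports, which gives the first two claims. With $T(\omega)=\sum_ic_ie^{-\mathrm i\omega\cdot x_i/\rho}$, we have $C_h\leq K\rho^{-1}\int|\omega||T|\,\mathrm d\mathfrak m$ and $\int|T|^2\mathrm d\mathfrak m=\sum_ic_i^2$. Apply the Cauchy--Schwarz inequality.
\end{proof}

The next lemma supplies weights for moment matching, a technique we take from \cite{LNS,WY}.

\begin{lemma}
\label{Lem:Weights}
Let $I$ be a compact interval, $x_0\in I$, $T\sim\Unif(I)$ and $q\geq0$ an integer. There is a function $w$ on $I$ with $|w|\leq(L+1)^2(2L^2/|I|)^q$ such that $\E[w(T)p(T)]=p^{(q)}(x_0)$ for every polynomial $p$ of degree at most $L$.
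\end{lemma}

\begin{proof}
Take $w=\sum_{j=0}^Lp_j^{(q)}(x_0)p_j$, where the $p_j$ are the orthonormal Legendre polynomials for $\Unif(I)$. Use $|p_j|\leq\sqrt{2j+1}$ and Markov's inequality $\max_I|p'|\leq(2L^2/|I|)\max_I|p|$.
\end{proof}

Take $I=[0,1]$ and $x_0=0$, and multiply $w(t)$ by $e^t$. For $1\leq q\leq L$ this gives functions $W_q$ with
\begin{equation}
\label{eq:W}
|W_q|\leq\frac{L^{5q}}4,\qquad\int_0^1W_q(t)\frac{e^{-t}t^j}{j!}\,\mathrm dt=\mathbbm 1_{j=q}\quad(0\leq j\leq L).
\end{equation}

In (c) and (d), a law is specified by $\eta$ and a measure $\mu$ on finitely many \emph{sites}, with $X\sim\mu/\|\mu\|$. In the associated \emph{Poisson experiment}, each site $x$ independently yields a $\mathrm{Poisson}(\mu(x))$ number of labels with law $\Rad(\eta(x))$. If $\|\mu\|\geq2n$, then w.h.p.\ there are at least $n$ observations, and $n$ of them taken in random order form an i.i.d.\ sample. It therefore suffices to compare Poisson experiments.

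\begin{proof}[\textbf{Proof of (a)}]
Take $X=0$ and the constant functions $\eta=1/2$ and $\eta=1/2+c/\sqrt n$. The MMSEs differ by at least $c/\sqrt n$, and the Kullback--Leibler divergence between the samples is at most $Kc^2$. Apply Pinsker's inequality with $c$ small.
\end{proof}

\begin{proof}[\textbf{Proof of (b)}]
This is the standard sparse detection argument; see \cite{Baraud}. Let $X$ be uniform on the unit cube, $G=\lfloor(C\sqrt n)^{2/(d+2)}\rfloor$, $p=G^d$ and $\alpha=1/(L\sqrt n)$. Under $P_0$ let $\eta=0$. Under $P_1$ let
\[
\eta(x)=\alpha\sum_{k\in\{1,\ldots,G\}^d}\varepsilon_k\sqrt2\cos(2\pi k\cdot x),
\]
where the $\varepsilon_k\in\{-1,0,1\}$ are independent, symmetric, and nonzero with probability $p^{-1/2}$.

W.h.p.\ the number of nonzero terms lies in $[\sqrt p/2,2\sqrt p]$. Then $C_\eta\leq K\alpha\sqrt p\,G\leq KC/L$ and
\[
\E[\eta(X)^2]\geq\alpha^2\sqrt p/2\geq u^{\frac d{d+2}}n^{-\frac1{d+2}}/L^3.
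\]
Given such a set of nonzero terms, each $\eta(x)$ is sub-Gaussian with variance proxy $4\alpha^2\sqrt p\leq4n^{-1/(d+2)}$, and $\eta$ is $Kn^{3/2}$-Lipschitz. A union bound over a net shows that $|\eta|\leq1$ on $B$ w.h.p. Condition the prior on these events. Computing with two independent copies of $\eta$ and using $1+z\leq e^z$, the $\chi^2$-divergence between the sample distributions satisfies
\[
1+\chi^2\leq(1+o(1))\,\E\big[e^{n\alpha^2\sum_k\varepsilon_k\varepsilon_k'}\big]=(1+o(1))\Big(1+\frac{\cosh(L^{-2})-1}p\Big)^p=1+o(1).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of (c)}]
Let $S=\lfloor nu^{2d/(d+2)}/L\rfloor$. By (a), we may assume that $S\geq n^{1/3}$. Take $S+1$ sites at mutual distance at least $S^{-1/d}/K$. By Lemma~\ref{Lem:Bumps}, any values in $[-1,1]$ at these sites extend to a function $\eta$ with $|\eta|\leq1$ and $C_\eta\leq KS^{1/2+1/d}\leq C$.

One site has mass $2n$ and value $0$. The others receive independent masses $t\in[0,1]$ with density $|W_1|/A$, where $A=\int_0^1|W_1|\leq L^5$. Under $P_1$, the value of a site is a fair sign if $W_1(t)>0$, and is $0$ otherwise. Under $P_0$ the two cases are exchanged.

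For a given sequence of $j$ labels at a site, the two probabilities differ by $A^{-1}\int_0^1W_1(t)e^{-t}t^j/j!\,\mathrm dt$ times a factor that vanishes when $j=1$. By \eqref{eq:W}, they agree for all $j\leq L$. Hence the Poisson experiments are within $S/L!=o(1)$ in total variation.

Multiplying \eqref{eq:W} by $j$ and summing, with a remainder at most $KL^5/L!$ from $j>L$, gives $\int_0^1tW_1(t)\,\mathrm dt=1+o(1)$. So the mean of $\int\eta^2\mathrm d\mu$ is larger under $P_1$ by $(1+o(1))S/A$. The total mass $\|\mu\|\in[2n,3n]$ has the same law under both priors. Both quantities have variance at most $S$. By Chebyshev's inequality, $S/(4nL^5)$ is hidden.
\end{proof}

\section{Proof of Proposition~\ref{Prop:Hidden}(d)}
\label{App:Cascade}

Priors under which a sparse signal imitates noise appear in \cite{CCNT}, and randomized design densities are used for lower bounds in \cite{AL}. Our construction combines ideas of both kinds over a range of scales. The following lemma compares the label distributions that will arise.

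\begin{lemma}
\label{Lem:Poisson}
Let $\Lambda_0,\Lambda_1$ be finite measures on $\{z\in\R^N:|z|\leq1/2\}$ that give the same integral to $\prod_{i\in S}z_i$ whenever $1\leq|S|\leq L$. For $t\in[0,1]$, let $A_t$ be a fixed vector plus the sum of the points of a Poisson process with intensity $(1-t)\Lambda_0+t\Lambda_1$. Suppose that $\PP(\|A_t\|_\infty>1/2)\leq p$ for all $t$. Then $\mathsf R(a)\coloneqq\bigotimes_i\Rad(a_i)$ satisfies
\[
\|\E[\mathsf R(A_1)]-\E[\mathsf R(A_0)]\|\leq(\|\Lambda_0\|+\|\Lambda_1\|)\big(2p+1/\sqrt{L!}\big).
\]
\end{lemma}

\begin{proof}
Differentiating the compound Poisson series gives
\[
\frac{\mathrm d}{\mathrm dt}\E[\mathsf R(A_t)]=\E\int\big(\mathsf R(A_t+z)-\mathsf R(A_t)\big)(\Lambda_1-\Lambda_0)(\mathrm dz).
\]
The event $\{\|A_t\|_\infty>1/2\}$ accounts for the term $2p$. If $\|a\|_\infty\leq1/2$, the density of $\mathsf R(a+z)$ with respect to $\mathsf R(a)$ is $\prod_i(1+z_i\chi_i)$, where $\chi_i=y_i/(1+a_iy_i)$. Under $\mathsf R(a)$, the $\chi_i$ are independent and centered, with variance at most $4/3$. Expand the product. The terms of degree $1,\ldots,L$ integrate to zero against $\Lambda_1-\Lambda_0$. The sum of the higher terms has second moment at most $\sum_{j>L}(4|z|^2/3)^j/j!\leq1/L!$.
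\end{proof}

\begin{proof}[\textbf{Proof of (d)}]
Let $s$ be the least power of two with $s\geq L^{10}u^{-1/(d+2)}$, and put
\[
\kappa=s^d,\qquad\epsilon=s^{-(d+3)},\qquad\text{so that}\quad\epsilon s\leq uL^{-50}.
\]
By (a), we may assume that $\epsilon\geq n^{-1/2}$. It suffices to show that $\epsilon/2$ is hidden.

\emph{Step 1: Sites and random networks.} Let $J=\lceil(4nL^8)^{1/d}\rceil^d$, $\lambda=4n/J\leq L^{-8}$, $h_0=J^{-1/d}/2$ and $h_1=h_0/s$. In the unit cube, place $J$ cubes of side $h_0$, called \emph{cells}, at mutual distance at least $h_0$. Each cell contains a grid of $\kappa$ sites with spacing $h_1$. The \emph{scales} are $\rho\in\{h_1,2h_1,4h_1,\ldots,h_0\}$. There are at most $L$ scales and $n^2$ sites. Moreover, $J\leq KnL^8$ and $1/h_0\leq KL^3n^{1/d}$.

Let $\alpha=1/(11\sqrt n)$. Lemma~\ref{Lem:Weights} with $q=2$ gives a signed measure $\nu=\nu^+-\nu^-$ on $[-\alpha,\alpha]$ such that
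\begin{equation}
\label{eq:Nu}
\|\nu\|\leq L^6/\alpha^2,\qquad\int z^j\nu(\mathrm dz)=\mathbbm 1_{j=2}\quad(0\leq j\leq L).
\end{equation}
A \emph{network of type} $(\rho,\sigma^2,\pm)$ is the function $\sum z\sqrt2\cos(\omega\cdot x/\rho+b)$, summed over the points $(z,\omega,b)$ of a Poisson process with intensity $\sigma^2\nu^\pm\otimes\mathfrak m\otimes\Unif([0,2\pi])$. It is centered, with covariance $\sigma^2v_\pm\varphi((x-x')/\rho)$, where $v_\pm=\int z^2\mathrm d\nu^\pm\leq L^6$ and $v_+-v_-=1$.

Let $\sigma_\rho^2=\epsilon\rho/h_1$. Under hypothesis $1$, take independent networks $G$, $\Phi_\rho$ and $\Phi_\rho'$ of types $(h_1,\epsilon,+)$, $(\rho,\sigma_\rho^2,+)$ and $(\rho,\sigma_\rho^2,-)$, respectively. Under hypothesis $0$, reverse the sign in each type. Define
\[
F=G+\sum_\rho(\Phi_\rho+\Phi_\rho'),\qquad F_\rho=F+\beta_\rho\Phi_\rho',\qquad\beta_\rho=\sqrt{1+\epsilon/\sigma_\rho^2}-1\leq\frac{h_1}{2\rho}.
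\]
The Barron and Lipschitz constants of a network are at most $K\sum|z||\omega|/\rho$. Summed over all the networks, this has mean at most
\begin{equation}
\label{eq:CF}
KL^7\epsilon/(\alpha h_1)\leq KL^{10}\epsilon s\,n^{1/2+1/d}=o(C).
\end{equation}
Since $\alpha\leq\sqrt\epsilon$, Bernstein's inequality for Poisson sums shows that, at a given point, each network exceeds its own $\sigma L^4$ in absolute value with probability at most $2e^{-L^2/3}$. By \eqref{eq:CF} and a union bound over an $n^{-3}$-net, w.h.p.\ every network is bounded by its $2\sigma L^4$ on $B$. On this event, denoted $\mathcal A$,
\begin{equation}
\label{eq:Sup}
|F|\leq KL^4\sqrt{\epsilon s}=o(1),\qquad|F_\rho-F|\leq\Delta_\rho\coloneqq L^4\sqrt{\epsilon h_1/\rho}=o(1).
\end{equation}

\emph{Step 2: Configurations.} A configuration $\mathbf q=(q_x)$ assigns a count to each site of a cell, with total $|\mathbf q|=\sum_xq_x$. Let $\pi$ be the law of independent $\mathrm{Poisson}(\lambda/\kappa)$ counts. Call $\mathbf q$ \emph{marked} if $2\leq\max_xq_x\leq L$. For marked $\mathbf q$, let $\rho(\mathbf q)$ be the largest scale $\rho$ such that distinct occupied sites are at distance at least $\rho$, and let $\tau(\mathbf q)=2L^{7|\mathbf q|}\pi(\mathbf q)$. We claim that
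\begin{equation}
\label{eq:Tau}
\sum_{\mathbf q\text{ marked}:\ \rho(\mathbf q)=\rho}|\mathbf q|\,\tau(\mathbf q)\leq K\kappa^{-1}(\rho/h_0)^d.
\end{equation}
Since $|\mathbf q|\leq2^{|\mathbf q|}$ and $2L^7\lambda\leq1$, each summand is at most $2e$ times the probability of $\mathbf q$ under independent $\mathrm{Poisson}(1/\kappa)$ counts. Under that law, some site is repeated with probability at most $1/\kappa$, which settles the case $\rho=h_0$. If $\rho<h_0$, there must also be two occupied sites at distance less than $2\rho$. Each site has at most $\kappa(4\rho/h_0)^d$ such neighbors. A union bound, according to whether the repeated site is one of these two, gives probability at most $2\kappa^{-1}(4\rho/h_0)^d$. This proves \eqref{eq:Tau}. In particular, $\tau\coloneqq\sum_{\mathbf q}\tau(\mathbf q)\leq K/\kappa<1$.

\emph{Step 3: An idealized experiment.} Given the networks, generate data independently in each cell as follows.
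\begin{itemize}
\item With probability $1-\tau$, the cell is \emph{ordinary}. Draw counts $\mathbf q\sim\pi$. The labels at $x$ have law $\Rad(F_{\rho(\mathbf q)}(x))$ if $\mathbf q$ is marked, and $\Rad(F(x))$ otherwise.
\item For each marked $\mathbf q$, with probability $\tau(\mathbf q)$, the cell has \emph{template} $\mathbf q$. Let $\rho=\rho(\mathbf q)$. For each $x$ with $q_x>0$, independently draw $t_x\sim\Unif([0,1])$ and $\xi_x\sim\Unif([-\Delta_\rho,\Delta_\rho])$, and let $a_x=F_\rho(x)+\xi_x$. The site yields $\mathrm{Poisson}(t_x)$ labels with law $\Rad(a_x)$. The other sites yield none.
\end{itemize}
We claim that the data distributions under the two hypotheses are $o(1)$ apart. Condition on the kinds of the cells, the $\xi_x$ and all observed counts. These are independent of the networks, and their law does not depend on the hypothesis. By \eqref{eq:Tau}, template cells yield at most $KJ/\kappa=o(n)$ observations on average. So w.h.p.\ all counts are at most $L$, and there are $N\leq6n$ observations, at sites $x_1,\ldots,x_N$.

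Let $m_{i,\rho}=1+\beta_\rho$ if the cell of $x_i$ uses $F_\rho$, and $m_{i,\rho}=1$ otherwise. Before clipping, the vector of label means is a fixed vector with entries $o(1)$ plus a Poisson sum, as in Lemma~\ref{Lem:Poisson}. Its jumps have length at most $\frac32\sqrt2\,\alpha\sqrt{6n}\leq1/2$. By \eqref{eq:Nu}, the moment condition of the lemma holds for $|S|\neq2$. For $S=\{i,j\}$, the difference of the integrals is
\[
\epsilon\mathbbm 1_{x_i=x_j}+\sum_\rho\sigma_\rho^2\,\varphi\Big(\frac{x_i-x_j}\rho\Big)(1-m_{i,\rho}m_{j,\rho}).
\]
If $x_i\neq x_j$ and $m_{i,\rho}m_{j,\rho}\neq1$, the two sites are at distance at least $\rho$, so the term vanishes. If $x_i=x_j$, their cell uses $F_\rho$ for exactly one $\rho$, and the expression equals $\epsilon+\sigma_\rho^2(1-(1+\beta_\rho)^2)=0$.

Furthermore, $\|\Lambda_0\|+\|\Lambda_1\|\leq K\epsilon sL^6/\alpha^2\leq n$. For each $t$, every coordinate of the Poisson sum is centered, with variance at most $KL^6\epsilon s\leq KL^{-44}$ and jumps at most $3\alpha$. By Bernstein's inequality, we may take $p=e^{-L^2}$. Since $n/\sqrt{L!}=o(1)$, the claim follows.

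\emph{Step 4: Realization as a Poisson experiment.} In Step~3 the label means depend on the observed counts, which our model does not allow. We now construct a random pair $(\mu,\eta)$ that produces almost the same data. Let $\mu_0$ give mass $\lambda/\kappa$ to every site, so that $\|\mu_0\|=4n$. Outside $\mathcal A$, take $(\mu,\eta)=(\mu_0,0)$. On $\mathcal A$, choose the kind of each cell as before. Ordinary cells receive masses $\lambda/\kappa$ and values $F(x)$.

Consider a cell with template $\mathbf q$, and let $\rho=\rho(\mathbf q)$. By \eqref{eq:Sup}, the range of $a_x$ is an interval in $[-1,1]$ containing both $F_\rho(x)$ and $F(x)$. Let $w_x^1$ and $w_x^0$ be the weights of Lemma~\ref{Lem:Weights}, with $q=0$, for evaluation at these two points, respectively. Draw $(t_x,a_x)_x$ from the law in Step~3 reweighted by
\begin{equation}
\label{eq:Tilt}
1+(1-\tau)\frac{\pi(\mathbf q)}{\tau(\mathbf q)}\prod_xW_{q_x}(t_x)\Big[\prod_xw_x^1(a_x)-\prod_xw_x^0(a_x)\Big],
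\end{equation}
where the products run over the sites with $q_x>0$. Give these sites masses $t_x$ and values $a_x$, and give the other sites of the cell mass $0$. Expression \eqref{eq:Tilt} is nonnegative because $|W_{q_x}|(L+1)^2\leq L^{7q_x}$. It has mean $1$ because each $w_x^0$ and $w_x^1$ has mean $1$.

Fix an outcome in one cell, consisting of counts $\mathbf j$, all at most $L$, and a sequence of labels at each site. The probability of the labels at $x$ is a polynomial of degree at most $j_x$ in the value there. By \eqref{eq:W} and Lemma~\ref{Lem:Weights}, the second term of \eqref{eq:Tilt} contributes nothing unless $\mathbf q=\mathbf j$. In that case it contributes
\[
(1-\tau)\pi(\mathbf j)\big[\PP(\text{labels}\mid\text{means }F_{\rho(\mathbf j)})-\PP(\text{labels}\mid\text{means }F)\big].
\]
This exactly restores what ordinary cells lose by using $F$ in place of $F_{\rho(\mathbf j)}$. Hence, given networks in $\mathcal A$, the Poisson experiment and the idealized one assign equal probabilities to all outcomes with counts at most $L$. The other outcomes have probability at most $n^2/L!$. By Step~3, the Poisson experiments under the two hypotheses are $o(1)$ apart.

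\emph{Step 5: Admissibility.} Let $\mathcal T_\rho$ be the set of sites occupied by templates of scale $\rho$, and define
\[
\eta=F+\sum_\rho\sum_{x\in\mathcal T_\rho}(a_x-F(x))\,\varphi\big((\cdot-x)/\rho\big).
\]
The added bumps have disjoint supports and vanish at the sites of ordinary cells. So $\eta$ takes the prescribed values, and $|\eta|\leq KL^4\sqrt{\epsilon s}\leq1$ on $B$. We have $|a_x-F(x)|\leq2\Delta_\rho$, and \eqref{eq:Tau} gives $\E|\mathcal T_\rho|\leq KJ\kappa^{-1}(\rho/h_0)^d$. By Lemma~\ref{Lem:Bumps}, the expected Barron constant of the added bumps is at most
\[
K\sum_\rho\frac{\Delta_\rho}\rho\sqrt{\frac J\kappa\Big(\frac\rho{h_0}\Big)^d}
=KL^4\sqrt{\frac\epsilon{s^{d+1}}}\,\frac{\sqrt J}{h_0}\sum_\rho\Big(\frac\rho{h_0}\Big)^{\frac{d-3}2}
\leq KL^{12}\epsilon s\,n^{1/2+1/d}=o(C).
\]
Here we used $d\geq3$ and $\sqrt{\epsilon/s^{d+1}}=\epsilon s$. Together with \eqref{eq:CF}, this shows that the law is admissible w.h.p.

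\emph{Step 6: Separation of the MMSEs.} Let $Z$ be the average of $F^2$ over all sites. By \eqref{eq:Tau}, w.h.p.\ the sum of $|\mathbf q|$ over the template cells is at most $L^9n/\kappa$. The pairs $(\mu,\eta)$ and $(\mu_0,F)$ agree at the sites of all other cells. Hence, w.h.p., $\|\mu\|=4n(1+O(L^9/\kappa))\geq2n$ and
\[
|1-\mmse(Y|X)-Z|=\Big|\frac{\int\eta^2\mathrm d\mu}{\|\mu\|}-Z\Big|\leq KL^{17}\epsilon s/\kappa=o(\epsilon),
\]
because $\kappa/s\geq s^2\geq L^{20}$.

The sum $\Phi_\rho+\Phi_\rho'$ has the same law under both hypotheses. So $\E[Z]$ is larger under hypothesis $1$ by exactly $\epsilon(v_+-v_-)=\epsilon$. Finally, $\mathrm{Cov}(F(x)^2,F(x')^2)$ equals $2\,\mathrm{Cov}(F(x),F(x'))^2$ plus a fourth cumulant. The first term vanishes for sites in different cells, and the cumulant is at most $2\alpha^2\Var(F(x))$. Since $\Var(F(x))\leq KL^6\epsilon s=o(1)$, we obtain
\[
\Var(Z)=o(1/J+\alpha^2)=o(1/n)=o(\epsilon^2).
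\]
By Chebyshev's inequality, $\epsilon/2$ is hidden.
\end{proof}

\end{document}
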